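# Relaxations for Online Prediction Against Repetitive Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of an arbitrary sequence when the benchmark is the closest highly repetitive sequence, for instance one with a short Lempel–Ziv parse or a small grammar. Known efficient forecasters need the observed sequence itself to be repetitive, and their guarantees are lost once a constant fraction of the symbols is corrupted. We give a polynomial-time forecaster with regret $O((z\log T)^{1/6}T^{5/6})$ against every sequence with $z$ Lempel–Ziv phrases, over any alphabet. This is sublinear whenever any forecaster can achieve sublinear regret. Against a sequence with grammar size $g$ that errs $L$ times, the same forecaster makes $L+\tilde O(g^{1/6}L^{5/6}+g)$ mistakes. The method enlarges the benchmark to a semidefinite set and controls only the value of the resulting program, so no parse is ever computed. We also prove that a larger exponent than $1/6$ would solve a testing problem on which all low-degree polynomials fail.

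## 1 Introduction

Consider a forecaster who reads, one symbol at a time, a long record assembled from copies of its own earlier parts. The record could be a collection of genomes or the revision history of a document. Before each symbol is shown, the forecaster must guess it. If the copies are exact, it suffices to locate the passage being copied and read on from there. Now suppose that an adversary has altered a tenth of the symbols. Someone who knew the clean record would err on a tenth of the rounds. Following one earlier copy nearly doubles this rate, since that copy is corrupted too. To do better, the forecaster apparently has to find many copies of the current passage and align them, using only corrupted data.

We phrase the goal as regret. For the observed sequence $y$ and predictions $\hat y_t$, we want
$$\sum_{t=1}^T \mathbf 1\{\hat y_t\ne y_t\}-\sum_{t=1}^T\mathbf 1\{x_t\neq y_t\}$$
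to be small for every repetitive sequence $x$. Exponential weights [4] over all grammars with $g$ rules gives regret $\tilde O(\sqrt{gT})$, in time exponential in $g$. Even with $y$ in hand, deciding whether some benchmark has zero loss is a form of the smallest grammar problem [6]. Can a polynomial-time forecaster compete with this benchmark, and at what rate?

The classical incremental-parsing forecaster of Feder, Merhav and Gutman [7] competes with finite-state machines, but its guarantee is informative only for machines with $T^{o(1)}$ states. The closest work to ours is that of Kosoy [13, 14] and Avnery [1], which includes efficient forecasters making $O(z\log T)$ mistakes when *the observed sequence* has $z$ Lempel–Ziv phrases. Under random noise of constant rate, the observed sequence has $\Omega(T/\log T)$ phrases, and this bound is vacuous. To our knowledge, no polynomial-time forecaster was known to have sublinear regret against all sequences with, say, $\sqrt T$ phrases.

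Our starting point is an idea of Rakhlin and Sridharan [19], developed for labeling items under combinatorial constraints. They replace an intractable benchmark by a semidefinite superset and observe that an improper forecaster needs only the *value* of the relaxed program. The relaxation is paid for in the regret term, while the loss of the benchmark keeps the coefficient one. We construct such a superset for repetitive sequences. Together with their random playout method, it already gives an efficient forecaster with sublinear regret.

Our program has small value on any input whose short windows are nearly uncorrelated with each other. This suggests a second forecaster, which keeps its own residuals uncorrelated. It solves no semidefinite program and needs no bound on the complexity of $x$. Its regret does not depend on the alphabet and shrinks with the loss of the benchmark. On exactly repetitive data it recovers the $O(z\log T)$ bound.

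Several ingredients come from elsewhere. The program is a shift-aware relative of the Peng–Wei relaxation of clustering [17], and its feasibility rests on a block-counting argument from [11]. The second forecaster uses defensive forecasting [21] with second-order product weights [5, 12]. Passing from uncorrelated residuals to low loss follows [9]. A similar use of pair correlations against sequences of low complexity appears in work on Möbius disjointness [10]. Our hard instance is a quiet planting in the spirit of [2].

The paper proceeds as follows. Section 2 defines the problem, Section 3 the relaxation, and Section 4 applies random playout. Section 5 describes the explicit forecaster. The main results are Theorems 5 and 6 in Section 6, and Section 7 illustrates them. Section 8 gives lower bounds, including evidence that the exponent $1/6$ is optimal for efficient methods. Proofs omitted from the text are in the appendix.

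**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta$ for the probability simplex in $\mathbb R^\kappa$, and $e_i$ for standard basis vectors. Norms and inner products are Euclidean, also for matrices. Constants in $O(\cdot)$ are absolute, except in the lower bounds.

## 2 Setting

Fix a horizon $T\ge2$ and a sequence $y\in[\kappa]^T$. On round $t$ the forecaster, having seen $y_1,\dots,y_{t-1}$, chooses $p_t\in\Delta$ and draws its guess from $p_t$. We write
$$\mathrm{Err}=\sum_{t=1}^T\big(1-p_t(y_t)\big),\qquad L(x)=\sum_{t=1}^T\mathbf 1\{x_t\ne y_t\}.$$
If $p_t$ is itself random, $\mathrm{Err}$ denotes the expectation. The regret against $x\in[\kappa]^T$ is $\mathrm{Err}-L(x)$.

We use three standard measures of repetitiveness.

- The *grammar size* $g(x)$ is the least number of rules $A\to BC$ in an acyclic grammar that generates only $x$. Here $B$ and $C$ are letters or nonterminals.
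- The *Lempel–Ziv size* $z(x)$ is the least number of phrases into which $x$ can be cut so that each phrase is a letter or has an occurrence starting earlier.
- The *substring complexity* is $\delta(x)=\max_m d_m(x)/m$, where $d_m(x)$ counts the distinct substrings of length $m$.

It is known that $\delta\le z\le g+1$ and $g=O(z\log T)$ [6, 11, 20]. A bound in terms of $\delta$ therefore implies the same bound for the other two measures.

**Example 1.** A sequence of period $P$ has $\delta\le P$. A prefix of a Sturmian word has $\delta\le2$. A concatenation of $N$ passages, taken from arbitrary places in a text of length $n$, has $z\le n+N$ when that text is prepended.

## 3 A Semidefinite Relaxation of the Benchmark

Identify $x$ with the $T\times\kappa$ matrix $X^x$ whose rows are $e_{x_t}$. Fix a budget $\delta_0\ge1$ and a block length $B\in[T]$. A *window pair* is an interval $I\subseteq[T]$ with $|I|\le B$, together with a lag $h$ such that $|I|\le h<\min I$. Thus $I$ and $I-h$ are disjoint. Its $T\times T$ matrix is
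$$A_{I,h}=\sum_{t\in I}\big(e_te_{t-h}^\top+e_{t-h}e_t^\top\big).$$

Let $\mathcal M(\delta_0,B)$ consist of the $T\times\kappa$ matrices $X$ with rows in $\Delta$ for which there are matrices $Z,V$ and nonnegative numbers $b_t,c_{I,h}$ satisfying
$$\begin{pmatrix}Z&X\\X^\top&V\end{pmatrix}\succeq0,\qquad Z=\operatorname{diag}(b)+\sum_{I,h}c_{I,h}A_{I,h},$$
$$\operatorname{tr}V\le4T,\qquad\sum_tb_t\le7\delta_0B,\qquad\sum_{I,h}c_{I,h}\le T/B .$$
One may read $c_{I,h}$ as a fractional assertion that $I$ and $I-h$ are copies of one passage. The value
$$\mathrm{SDP}(Y)=\max_{X\in\mathcal M(\delta_0,B)}\langle X,Y\rangle$$
is given by a semidefinite program of polynomial size.

**Lemma 1.** *If $\delta(x)\le\delta_0$, then $X^x\in\mathcal M(\delta_0,B)$ for every $B\in[T]$.*

For a matrix $Y$ with rows $Y_t$, let $\mathrm{cor}_B(Y)$ be the largest of $0$ and the sums $\sum_{t\in I}\langle Y_t,Y_{t-h}\rangle$ over all window pairs.

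**Lemma 2.** *For every $Y\in\mathbb R^{T\times\kappa}$,*
$$\mathrm{SDP}(Y)\le\sqrt{4T\Big(7\delta_0B\max_t\|Y_t\|^2+\frac{2T}{B}\,\mathrm{cor}_B(Y)\Big)} .$$

The two terms pull $B$ in opposite directions. Long blocks have few copies, while short blocks resemble each other by chance. Balancing them produces the exponent $1/6$.

## 4 Prediction Based on Random Playout

We use the following case of [19, Lemma 2]. Let $\mathcal M$ be a set of $T\times\kappa$ matrices with rows in $\Delta$. On round $t$, draw independent uniform vectors $\xi_{t+1},\dots,\xi_T\in\{\pm1\}^\kappa$. For each letter $i$, compute
$$\mathrm{val}(i)=\sup_{X\in\mathcal M}\big\langle X,(e_{y_1},\dots,e_{y_{t-1}},e_i,2\xi_{t+1},\dots,2\xi_T)\big\rangle,$$
and play the $p\in\Delta$ that minimizes $\max_i\{\mathrm{val}(i)-p(i)\}$. Then the regret against every $x$ with $X^x\in\mathcal M$ is at most $2\,\mathbb E\sup_{X\in\mathcal M}\langle X,\xi\rangle$, where $\xi$ is a matrix of independent uniform signs.

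**Proposition 3.** *For a suitable $B$, random playout over $\mathcal M(\delta_0,B)$ has regret $O\big(\kappa^{1/3}(\delta_0\log T)^{1/6}T^{5/6}\big)$ against all $x$ with $\delta(x)\le\delta_0$.*

This settles the qualitative question, using $\kappa$ semidefinite values per round. We now remove the dependence on $\kappa$ and the need to know $\delta_0$.

## 5 An Explicit Online Relaxation

By Lemma 2, the value of the program is controlled by polynomially many window correlations. We replace their maximum by a smooth potential and choose predictions that prevent it from increasing.

Besides $p_t$, the forecaster will choose a set $S_t\subseteq[\kappa]$ containing the support of $p_t$. Let $q_t$ be uniform on $S_t$, and define the *residual*
$$r_t=e_{y_t}-q_t,\qquad\text{so that }\|r_t\|^2\le2 .$$
For any letter $i$ we have $\langle q_t,e_i\rangle\le1/|S_t|=\langle q_t,p_t\rangle$. Hence, for every $x$,
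$$\mathrm{Err}-L(x)=\sum_t\langle e_{y_t},e_{x_t}-p_t\rangle\le\sum_t\langle r_t,e_{x_t}-p_t\rangle. \tag{1}$$

A *test* is one of the following vector sequences, where $a,h\in[T]$ and vectors with nonpositive time index are zero:
$$f_t=\mathbf 1\{t\ge a\}\,r_{t-h},\qquad f_t=\mathbf 1\{t\ge a\}\,(e_{y_{t-h}}-p_t),\qquad f_t=p_t,\qquad f_t=-p_t .$$
For each test $f$ and each $\eta\in\{2^{-2},2^{-3},\dots,2^{-2-\lceil\log_2T\rceil}\}$, put
$$W_t(f,\eta)=\prod_{s\le t}\big(1+\eta\langle r_s,f_s\rangle\big),\qquad \mathbf{Rel}_t=\ln\sum_{f,\eta}W_t(f,\eta).$$
Each $f_t$ is a vector known before round $t$ plus a known multiple of $p_t$. We can therefore write
$$\sum_{f,\eta}\eta\,W_{t-1}(f,\eta)\,f_t=v_t-\lambda_tp_t,$$
where $v_t\in\mathbb R^\kappa$ and $\lambda_t\in\mathbb R$ are known before $p_t$ is chosen.

> **Forecaster.** If $\lambda_t\le0$, set $p_t=e_i$ for a letter $i$ maximizing $v_t(i)$. If $\lambda_t>0$, find $\theta$ with $\sum_i(v_t(i)-\theta)_+=\lambda_t$ and set $p_t(i)=(v_t(i)-\theta)_+/\lambda_t$. In both cases, let $S_t$ be the support of $p_t$.

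Active tests that differ only in $a$ receive the same multiplicative update, so only their total weight has to be stored. A round then takes $O(T(\kappa+\log T))$ arithmetic operations. The appendix shows that numbers of polynomial length suffice.

For an interval $I$, define
$$\Lambda=\ln(9T^3),\qquad E_I=\sum_{t\in I}\|r_t\|^2,\qquad\psi(I)=5\sqrt{\Lambda E_I}+8\Lambda,$$
and write $E=E_{[T]}$.

**Lemma 4.** *For every $y$, every interval $I\subseteq[T]$ and every $1\le h<\min I$,*
$$\sum_{t\in I}\langle r_t,r_{t-h}\rangle\le\psi(I),\qquad\sum_{t\in I}\langle r_t,e_{y_{t-h}}-p_t\rangle\le\psi(I). \tag{2}$$
*Moreover,*
$$\Big|\sum_{t=1}^T\langle r_t,p_t\rangle\Big|\le\psi([T]),\qquad E\le6\,\mathrm{Err}+41\Lambda. \tag{3}$$

## 6 Regret Bounds Based on *Existence* of a Parse

The forecaster refers to no block length, budget or grammar. We may choose all of these in the analysis, after $x$ and $y$ are known.

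**Theorem 5.** *For all $x,y\in[\kappa]^T$, the forecaster of Section 5 satisfies*
$$\mathrm{Err}\le L(x)+32\,\big(\delta(x)\Lambda\big)^{1/6}\,T^{5/6}.$$

*Proof.* Let $\delta=\delta(x)$. We may assume $\delta\Lambda\le T$, since otherwise the bound exceeds $T$. Take $\delta_0=\delta$ and $B=\lceil(T^2\Lambda/\delta^2)^{1/3}\rceil$, so that $\Lambda\le B\le T$. Let $r$ be the matrix of residuals. By (1), (3) and Lemma 1,
$$\mathrm{Err}-L(x)\le\langle X^x,r\rangle+\psi([T])\le\mathrm{SDP}(r)+16\sqrt{\Lambda T}.$$
By (2), $\mathrm{cor}_B(r)\le5\sqrt{2\Lambda B}+8\Lambda\le16\sqrt{\Lambda B}$. Lemma 2 now gives
$$\mathrm{SDP}(r)\le\sqrt{4T\big(14\delta B+32T\sqrt{\Lambda/B}\big)}\le\sqrt{4T\cdot60\,(\delta\Lambda)^{1/3}T^{2/3}}\le16(\delta\Lambda)^{1/6}T^{5/6}.$$
Finally, $\sqrt{\Lambda T}\le(\delta\Lambda)^{1/6}T^{5/6}$. ∎

When $x$ errs rarely, we would like $L(x)$ to take the place of $T$. The factor $4T$ in Lemma 2 reflects the squared norm of $X^x$. To reduce it, we subtract from each passage an earlier observed copy. The difference is sparse if that copy is chosen well.

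**Theorem 6.** *For all $x,y\in[\kappa]^T$, with $L=L(x)$ and $g=g(x)$, the same forecaster satisfies*
$$\mathrm{Err}\le L+O\big((g\log^4T)^{1/6}L^{5/6}+g\log^4T\big).$$
*In particular, $\mathrm{Err}\le(1+\varepsilon)L+O(\varepsilon^{-5}g\log^4T)$ for all $\varepsilon\in(0,1]$.*

*Proof.* By the balancing theorem of Ganardi, Jeż and Lohrey [8], $x$ has a grammar with $O(g)$ binary rules whose parse tree has depth $H=O(\log T)$. Fix an integer $R\ge1$.

*The parse.* Begin with the start symbol. Process the nonterminals in an order where each precedes those on its right-hand side. When $A$ is processed, divide its current occurrences, from left to right, into batches of $R$, with the last batch possibly incomplete. Expand the occurrences in the first batch and in the incomplete batch. *Keep* the other batches.

Each nonterminal is expanded at most $2R$ times, and each expansion adds one symbol. We end with a partition of $[T]$ into $N=O(gR)$ phrases, each a letter or a member of a kept batch. By Cauchy–Schwarz,
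$$\Psi:=\sum_{\text{phrases }I}\psi(I)\le5\sqrt{\Lambda NE}+8\Lambda N .$$

*The references.* Each kept batch $\mathcal B$ is preceded by a full batch of the same nonterminal. In that preceding batch, choose the occurrence on which $x$ and $y$ disagree least. Call it the reference of $\mathcal B$, and let $L_{\mathcal B}$ be its number of disagreements. A batch supplies at most one reference, and a position lies under at most $H$ internal nodes of the parse tree. Therefore
$$R\sum_{\mathcal B}L_{\mathcal B}\le HL. \tag{4}$$

*The two sums.* On a kept phrase at lag $h$ from its reference, split the summand of (1) as
$$\langle r_t,e_{y_{t-h}}-p_t\rangle+\langle r_t,e_{x_t}-e_{y_{t-h}}\rangle .$$
By (2), the first terms add up to at most $\psi(I)$ on the phrase $I$. A letter phrase contributes at most $2\le\psi(I)$ to (1). Together these contributions are at most $\Psi$.

For the second terms, let $I_1,\dots,I_R$ be the phrases of $\mathcal B$ in order, and let $\rho_j=(r_t)_{t\in I_j}$. The array $(e_{x_t}-e_{y_{t-h}})_{t\in I_j}$ is the same for every $j$, and its squared norm is $2L_{\mathcal B}$. The batch thus contributes at most $\sqrt{2L_{\mathcal B}}\,\|\sum_j\rho_j\|$. By (2), $\langle\rho_i,\rho_j\rangle\le\psi(I_j)$ for $i<j$, so
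$$\Big\|\sum_j\rho_j\Big\|^2\le\sum_jE_{I_j}+2R\sum_j\psi(I_j).$$
Summing over the kept batches with Cauchy–Schwarz and (4), we obtain
$$\mathrm{Err}-L\le\Psi+\sqrt{2HL\,(E/R+2\Psi)}. \tag{5}$$

*The choice of $R$.* Put $G=g\Lambda$ and $U=\mathrm{Err}+G$. We may assume $L\le\mathrm{Err}\le U$. By (3), $E=O(U)$. For $R=\lceil(U/G)^{1/3}\rceil$, both $\Psi$ and $E/R$ are $O(G^{1/3}U^{2/3})$. Then (5) becomes
$$\mathrm{Err}-L=O\big((H^3G)^{1/6}U^{5/6}\big). \tag{6}$$
By Young's inequality, the right side is at most $U/2+O(H^3G)$. Hence $U=O(L+H^3G)$. Substituting this in (6), with $H^3G=O(g\log^4T)$, proves the first claim. Young's inequality then gives the second. ∎

## 7 Examples

**Exact repetitions.** Take $x=y$ and a Lempel–Ziv parse with $z=z(y)$ phrases. On a copied phrase $y_t=y_{t-h}$, so (1) and (2) give
$$\mathrm{Err}\le\sum_I\psi(I)\le5\sqrt{\Lambda zE}+8\Lambda z .$$
Combined with (3), this yields $\mathrm{Err}=O(z\log T)$. The forecaster thus matches the mistake bound of [13] up to a constant, although we do not claim the time and space efficiency of [1, 13].

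**A repetitive source observed through noise.** Let $y$ be a binary sequence $x$ with each symbol flipped independently with probability $\nu<1/2$. A forecaster who knows $x$ has expected error rate $\nu$, and none can do better. By Theorem 5, ours has expected error rate $\nu+o(1)$ whenever $\delta(x)=o(T/\log T)$, without knowing $x$ or $\nu$. The same upper bound holds if an adversary places the $\nu T$ flips.

**Insertions and deletions.** One edit creates at most $m$ new substrings of length $m$, so it raises $\delta$ by at most one. Suppose $y$ arises from $x$ by $J$ insertions and deletions followed by $L$ substitutions. Then Theorem 5 gives
$$\mathrm{Err}\le L+32\big((\delta(x)+J)\Lambda\big)^{1/6}T^{5/6}.$$

## 8 Lower Bounds

In this section the alphabet is $\{\pm1\}$. The condition $\delta=o(T/\log T)$ for sublinear regret cannot be weakened, and neither can its analogue for $z$. A sequence of $m$ random symbols followed by a constant has $\delta\le z=O(m/\log m)$. It equals a benchmark, yet it forces $m/2$ expected mistakes.

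The remaining lower bounds are computational. The *tensor PCA conjecture* (see [15, 18]) concerns a standard Gaussian tensor of order $k$ and side $n$. It asserts that, for fixed $k\ge3$ and $\gamma>0$, no polynomial-time test detects with vanishing error whether $n^{-k/4-\gamma}u_1\otimes\dots\otimes u_k$ has been added to it. Here the $u_i$ are independent uniform sign vectors. The conjecture rules out the rate $\tilde O(\sqrt{gT})$.

**Proposition 7.** *Assume the tensor PCA conjecture and let $\beta\in(0,1/4)$. No polynomial-time forecaster has regret at most $T^{3/4-\beta}$ against all $x$ with $g(x)\le T^\beta$.*

For the exponent $1/6$ we use the low-degree method [15]. Given a distribution $P$ on $\{\pm1\}^T$, define
$$\mathrm{Adv}_D(P)^2=\sum_{1\le|S|\le D}\Big(\mathbb E_P\prod_{t\in S}y_t\Big)^2 .$$
Consider a polynomial of degree at most $D$ with variance one under the uniform distribution. Its means under $P$ and under the uniform distribution differ by at most $\mathrm{Adv}_D(P)$.

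**Theorem 8.** *For every $a>1/6$ there are $c>0$ and, for infinitely many $T$, distributions $P_T$ on $\{\pm1\}^T$ with the following properties.*

1. *$\mathrm{Adv}_{T^c}(P_T)\to0$.*
2. *Any polynomial-time forecaster with regret at most $g(x)^aT^{1-a}\,\mathrm{polylog}\,T$ against all $x$ yields a polynomial-time test that distinguishes $P_T$ from the uniform distribution with vanishing error.*

Since $L\le T$, the same obstruction applies to the exponent in Theorem 6. Theorem 8 is unconditional, but failure of low-degree polynomials is only evidence of hardness for general algorithms. Its instances also have $g$ equal to a power of $T$ close to one. It addresses the best exponent in a bound valid for all $g$. When $g$ is a very small power of $T$, a gap remains between the exponents $3/4$ and $5/6$.

## A Proofs

**Proof of Lemma 1.** Cut $[T]$ into $N=\lceil T/B\rceil\le2T/B$ consecutive blocks of length $B$, the last possibly shorter. For each block, take the leftmost occurrence of its content in $x$. Its *source* is the block in which that occurrence starts. Let $n_j$ be the number of blocks with source $j$.

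We first show that there are at most $7\delta_0$ sources. Let $j$ be a source other than the first block and the last three. Each of the $B$ windows of length $3B$ starting in block $j-1$ fits in $[T]$ and contains a leftmost occurrence of some string. Such a window is itself the leftmost occurrence of its content. All these windows, over all such $j$, therefore have distinct contents. So the number of sources is at most $d_{3B}(x)/B+4\le3\delta_0+4\le7\delta_0$.

For a position $t$, set $\pi(t)=(j,u)$, where $j$ is the source of its block and $u$ is the position corresponding to $t$ in the leftmost occurrence. Then $x_t=x_u$, and each $j$ is paired with at most $2B$ values of $u$. Summing over the range of $\pi$, define
$$\begin{pmatrix}Z&X\\X^\top&V\end{pmatrix}=\sum_{(j,u)}w_{j,u}w_{j,u}^\top,\qquad w_{j,u}=\begin{pmatrix}n_j^{-1/2}\,\mathbf 1_{\pi^{-1}(j,u)}\\ n_j^{1/2}\,e_{x_u}\end{pmatrix}.$$
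This matrix is positive semidefinite, and $X=X^x$. Also $\operatorname{tr}V\le2B\sum_jn_j\le4T$. Each source contributes at most $n_jB/n_j=B$ to $\operatorname{tr}Z$, so $\operatorname{tr}Z\le7\delta_0B$.

The map $\pi$ is injective on each block. For two blocks with the same source $j$, the pairs of positions with equal image, if there are any, form a single window pair. It enters $Z$ with coefficient $1/n_j$. These terms account for all off-diagonal entries, and their coefficients sum to at most $\sum_j\binom{n_j}{2}/n_j\le N/2\le T/B$. ∎

**Proof of Lemma 2.** Let $X^{(i)}$ and $Y^{(i)}$ denote columns. Positive semidefiniteness gives $\langle X^{(i)},Y^{(i)}\rangle^2\le V_{ii}\,Y^{(i)\top}ZY^{(i)}$. By Cauchy–Schwarz over $i$,
$$\langle X,Y\rangle\le\sqrt{\operatorname{tr}V\cdot\operatorname{tr}(Y^\top ZY)} .$$
It remains to apply the constraints to
$$\operatorname{tr}(Y^\top ZY)=\sum_tb_t\|Y_t\|^2+2\sum_{I,h}c_{I,h}\sum_{t\in I}\langle Y_t,Y_{t-h}\rangle .\qquad∎$$

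**Proof of Proposition 3.** We may assume $\kappa^2\delta_0\Lambda\le T$. For each of the fewer than $T^3$ window pairs, $\sum_{t\in I}\langle\xi_t,\xi_{t-h}\rangle$ is a sum of at most $\kappa B$ independent signs. The sub-Gaussian maximal inequality [3] gives $\mathbb E\,\mathrm{cor}_B(\xi)\le\sqrt{2\kappa B\Lambda}$. By Lemma 2 and Jensen's inequality,
$$\mathbb E\,\mathrm{SDP}(\xi)\le\sqrt{4T\big(7\kappa\delta_0B+3T\sqrt{\kappa\Lambda/B}\big)} .$$
Take $B=\lceil(T^2\Lambda/(\kappa\delta_0^2))^{1/3}\rceil$, and apply Lemma 1 and the playout bound. ∎

**Proof of Lemma 4.** The vector $v_t-\lambda_tp_t$ attains its maximum on every letter of $S_t$. For $\lambda_t\le0$, this holds because a largest coordinate of $v_t$ has been increased. For $\lambda_t>0$, its coordinates are $\min\{v_t(i),\theta\}$, which equal $\theta$ on $S_t$. Thus, whatever $y_t$ is,
$$e^{\mathbf{Rel}_t}-e^{\mathbf{Rel}_{t-1}}=\langle e_{y_t}-q_t,\;v_t-\lambda_tp_t\rangle\le0 .$$
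Every test has $\|f_t\|^2\le2$, so $|\eta\langle r_t,f_t\rangle|\le1/2$ and all weights are positive. There are at most $3T^3$ pairs $(f,\eta)$, and so $W_t(f,\eta)\le3T^3=e^\Lambda/3$ at all times.

The spare factor $3$ permits rounding. Replace $p_t$ by a distribution on $S_t$ within distance $1/T$, whose entries have $O(\log(\kappa T))$ bits. Since $|\lambda_t|\le e^{\mathbf{Rel}_{t-1}}/4$, the total weight grows by a factor of at most $1+1/T$ per round. Then $W_t\le e^\Lambda$ still holds, and all numbers have polynomial length.

Consider a test that starts at $\min I$, and evaluate its weight at time $\max I$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
$$\sum_{t\in I}\langle r_t,f_t\rangle\le\Lambda/\eta+2\eta E_I .$$
If $E_I\le8\Lambda$, the choice $\eta=1/4$ gives at most $8\Lambda$. Otherwise $\eta^*=\sqrt{\Lambda/(2E_I)}$ lies in $[1/(4T),1/4]$. A grid value in $[\eta^*/2,\eta^*]$ then gives at most $3\sqrt{2\Lambda E_I}\le5\sqrt{\Lambda E_I}$. This proves (2) and the first part of (3).

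For the last claim, let $\ell_t=1-p_t(y_t)$ and note that $1-1/|S_t|=\ell_t+\langle r_t,p_t\rangle$. If $y_t\in S_t$, then $\|r_t\|^2=1-1/|S_t|$. If not, then $\|r_t\|^2=1+1/|S_t|$ and $\ell_t=1$. In both cases $\|r_t\|^2\le3\ell_t+\langle r_t,p_t\rangle$. Summing over $t$,
$$E\le3\,\mathrm{Err}+5\sqrt{\Lambda E}+8\Lambda\le3\,\mathrm{Err}+E/2+20.5\,\Lambda .\qquad∎$$

**From forecasters to tests.** Both computational lower bounds use the following observation. Fix a polynomial-time forecaster. For uniform $y$, the quantity $\mathrm{Err}-T/2$ is a sum of martingale differences bounded by $1/2$. It is therefore at most $\sqrt{T\ln T}$ in absolute value with probability $1-o(1)$. For any given $y$, we can estimate $\mathrm{Err}$ to within $\sqrt T$, with probability $1-o(1)$, from $T^2$ independent runs.

Let $\tau/\sqrt{T\ln T}\to\infty$. Suppose that under $P$, with probability $1-o(1)$, there is a benchmark with $L(x)\le T/2-2\tau$ against which the regret is at most $\tau$. Comparing the estimate of $\mathrm{Err}$ with $T/2-\tau/2$ then distinguishes $P$ from the uniform distribution with vanishing error.

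**Proof of Proposition 7.** Choose $k>1/\beta$, and put $\gamma=k\beta/2$ and $T=n^k$. Let $y$ list the signs of the tensor entries in lexicographic order. Without the added signal, $y$ is uniform. With the signal, let $x$ list the entries of $u_1\otimes\dots\otimes u_k$. Each partial product $u_j\otimes\dots\otimes u_k$, and its negative, is a concatenation of $n$ signed copies of the next partial product. So $g(x)\le2kn\le T^\beta$ for large $n$.

Each symbol of $y$ agrees with $x$ independently with probability $1/2+\Omega(T^{-1/4-\beta/2})$. Hence $L(x)\le T/2-\Omega(T^{3/4-\beta/2})$ with probability $1-o(1)$. A forecaster with regret $T^{3/4-\beta}$ would now give a test that contradicts the conjecture. ∎

**Proof of Theorem 8.** Fix $\gamma\in(0,1)$ with $a(3-\gamma)>1/2$, and let $k=\lceil16/\gamma\rceil$. For a large odd $R$, put $\ell=\lfloor R^{2-\gamma}\rfloor$ and choose $Q=2^m\in[2\ell^k,4\ell^k)$. Set
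$$\Gamma=R\ell Q,\qquad n=R^2\Gamma^4,\qquad K=n/\Gamma,\qquad T=nR\ell,\qquad D=\lfloor R^{\gamma/28}\rfloor .$$
Then $T$ is polynomial in $R$, so $D\ge T^c$ for some $c>0$.

*Construction.* View a sequence as $n$ consecutive *rows*, each made of $R$ *slots*, each with $\ell$ *coordinates*. Make the following choices independently.

- Partition the rows uniformly at random into *groups* of size $R$.
- For each slot and each index $j\in[K]$, draw a *code*. It consists of a uniform $b\in\mathbb F_2^\ell$ and vectors $v_1,\dots,v_\ell\in\mathbb F_2^m$. These vectors are uniform, conditioned on no nonempty set of at most $k$ of them summing to zero.
- For each group and slot, draw a uniform index $j\in[K]$ and a uniform $\alpha\in\mathbb F_2^m$.

The conditioning event has probability at least $1-\ell^k/Q\ge1/2$. So any fixed nonempty set of the $v_u$ sums to zero with probability at most $2/Q$.

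In $x$, every row of a group carries in a given slot the word $u\mapsto(-1)^{b_u+\langle\alpha,v_u\rangle}$ from the selected code. A *cell* is the set of $R$ positions with a given group, slot and coordinate, and $x$ is constant on it. Independently on each cell, draw $y$ uniformly among the strings whose majority equals the value of $x$. Let $P_T$ be the law of $y$.

*Part 2.* The words of all codes need at most $RKQ\ell=n$ rules. The common rows of the groups need at most $(n/R)R=n$ more, and concatenating the rows needs at most $n$. Thus $g(x)\le3n=O(T/R^{3-\gamma})$.

The sum $\sum_tx_ty_t$ consists of $T/R$ independent terms, each distributed as the absolute value of a sum of $R$ uniform signs. Each term has mean at least $\sqrt{R/2}$ and variance at most $R$. By Chebyshev's inequality, $L(x)\le T/2-T/(3\sqrt R)$ with probability $1-o(1)$. The assumed regret is at most $TR^{-a(3-\gamma)}\mathrm{polylog}\,T=o(T/\sqrt R)$. The test above applies with $\tau=T/(6\sqrt R)$.

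*Part 1: a single moment.* Fix a set $S$ of $s\le D$ positions. On a cell where $x$ equals $w$, the density of $y$ relative to the uniform distribution is $1+w\,\mathrm{Maj}(y)$. For a nonempty subset $A$ of the cell, the product $\prod_{t\in A}y_t$ therefore has mean $w\,\widehat{\mathrm{Maj}}(A)$. By Parseval's identity [16] and symmetry,
$$|\widehat{\mathrm{Maj}}(A)|\le\binom{R}{|A|}^{-1/2}\le(D/R)^{|A|/2}.$$
Thus every cell met by $S$ contributes exactly one factor $w$. The product of the remaining factors depends only on the grouping, and is at most $(D/R)^{s/2}$ in absolute value.

Say that two points of $S$ are in the same *class* if they lie in the same slot and their groups select the same index there. Average the product of the factors $w$ over all the $\alpha$ and $b$. The result is $0$ or $1$, and it is $1$ only if both of the following hold.

- (i) For each group and slot, the vectors $v_u$ at the coordinates met by $S$ sum to zero.
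- (ii) In each class, every coordinate is met by an even number of groups.

A *pattern* is a pair of partitions of $S$, into groups and into classes. There are at most $D^{2s}$ patterns. Call a pattern *valid* if it can occur together with (i) and (ii). In a valid pattern, every class meets at least two groups and has more than $2k$ points. Also, every coordinate appearing in a class appears there at least twice.

Suppose that $S$ meets $n_1$ rows and that the pattern has $n_2$ groups and $n_3$ classes. Let $e$ be the sum, over classes, of the number of groups met minus one. The probability that the pattern occurs and (i) holds is at most
$$\pi=(2R/n)^{n_1-n_2}\,K^{-e}\,(2/Q)^{n_3}.$$
The first factor pays for rows joining prescribed groups, and the second for coinciding indices. The third pays for one instance of (i) in each class, since distinct classes use independent codes. By Cauchy–Schwarz over the patterns,
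$$\mathrm{Adv}_D(P_T)^2\le\sum_{(S,\text{ valid pattern})}(D^3/R)^{s}\,\pi^2. \tag{7}$$

*Part 1: the sum.* Link two points of $S$ if they share a group or a class. The summand in (7) is multiplicative over connected components, and each component has the properties of valid patterns listed above. Let $\sigma$ be the sum over all connected pairs with these properties and at most $D$ points. Then (7) is at most $\sum_{j\ge1}\sigma^j$, and it suffices to show that $\sigma\to0$.

To specify a connected pair on $s$ ordered points, first give four partitions of the points: by row, by group, by class, and by coordinate within a class. There are at most $D^{4s}$ choices, and they determine $n_1,n_2,n_3$ and $e$. The actual rows, slots and coordinates can then be chosen in at most $n^{n_1}R^{n_3}\ell^{s/2}$ ways. Hence
$$\sigma\le\sum_{s>2k}\Big(\frac{D^7\sqrt\ell}{R}\Big)^s\cdot\max\big\{n^{n_1}R^{n_3}\pi^2\big\},$$
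where the maximum is over connected pairs.

Put $d=n_1-n_2+e$. Connectivity gives $e\ge n_2-1$, so $n_1\le d+1$. We also have $1\le n_3\le e\le d$. If $d=1$, then $n_1=n_2=2$ and $n_3=e=1$, so
$$n^{n_1}R^{n_3}\pi^2=n^2R\,(\Gamma/n)^2(2/Q)^2=4R^3\ell^2\le4R^7 .$$
If $d\ge2$, we use $\pi\le(\Gamma/n)^d$ and $d-1\ge d/2$ to get
$$n^{n_1}R^{n_3}\pi^2\le n^{1-d}(R\Gamma^2)^d\le\big(R\Gamma^2/\sqrt n\big)^d=1 .$$
Finally, $D^7\sqrt\ell/R\le R^{-\gamma/4}$ and $\gamma k/2\ge8$. Therefore $\sigma=O(R^{7-\gamma k/2})=O(1/R)$, which tends to zero. ∎
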